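\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Distributed Optimization under Edge Agreements: An Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu and Mou proved that a continuous-time distributed algorithm minimizes a strictly convex sum of local objectives under edge agreements, which are linear constraints between neighboring agents. This paper gives a short, self-contained proof of their theorem. The squared optimality gap is shown to be the difference of two nonnegative, nonincreasing functions of time, and this observation replaces the invariance principle and the saddle-point theory used before. The proof needs neither a Lipschitz gradient nor the original assumption that the network is connected and well-configured.
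\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Many distributed algorithms for multi-agent systems are built on consensus, where all agents must arrive at one common value. \emph{Edge agreements} relax this requirement by giving each pair of neighbors its own linear constraint. Lu and Mou \cite{lu2023} proposed to optimize under such constraints by following the saddle-point dynamics of an augmented Lagrangian, and their main theorem states that the agents converge to the optimum when the objective is strictly convex. Their proof shows that equilibria are saddle points, cites a duality theorem \cite[Theorem 11.59]{rockafellar} for the optimality of saddle points, and cites \cite[Corollary 4.2]{cherukuri} for convergence.

Saddle-point dynamics, and the use of the distance to a saddle point as a Lyapunov function, go back to \cite{arrow}. The derivative of this distance can vanish away from equilibria, so convergence needs a further argument. The shortest proofs we know, by Cherukuri, Gharesifard and Cort\'es \cite[Proposition 4.1]{cherukuri} and by You and Mallada \cite[Theorem 1 and Proposition 2]{you}, use LaSalle's invariance principle. That principle also gives convergence for augmented Lagrangians without strict convexity; see \cite[Corollary 4.5]{cherukuri} and \cite[Theorem 1]{ozaslan}. Another line of work differentiates the Lagrangian along the trajectory. Zeng, Yi and Hong \cite{zeng} combine it with the squared distance in a nonsmooth consensus problem and again apply an invariance principle. Niederl\"ander \cite[Theorem 3.1]{niederlander} uses it to obtain rates, assuming strong convexity and a gradient that is Lipschitz on bounded sets.

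The contribution of this paper is a proof of the theorem of \cite{lu2023} in which the further argument consists of two one-line computations. Let $V$ be half the squared distance to an optimal primal-dual pair, and let $g\ge0$ be the optimality gap, measured by the augmented Lagrangian at the optimal multiplier. The inequality $\dot V\le-g$ is classical; see \cite[Eq.~(4.2)]{cherukuri} and \cite[Proposition 2.3]{niederlander}. Completing a square, as in the usual energy estimate for a forced gradient flow \cite{brezis}, gives $\dot g\le c$ for a constant $c$. Then $g^2+2cV$ is nonincreasing, as is $V$, so $g$ has a limit, which can only be zero. The device of differentiating a power of an integrable function is borrowed from Tao's alternative to Barb\u{a}lat's lemma \cite{tao}. Each ingredient is thus familiar, but we have not seen them combined in this way for saddle-point dynamics.

Section \ref{sec:problem} states the problem, and Section \ref{sec:prelim} collects the linear algebra. Section \ref{sec:main} recalls the algorithm and proves the theorem. Section \ref{sec:example} discusses an example.

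\textbf{\emph{Notations.}} A prime denotes transposition, a dot denotes the time derivative, and $\|\cdot\|$ is the Euclidean norm. A vector $y\in\mathbb{R}^{mn}$ is a stack of blocks $y_1,\dots,y_m\in\mathbb{R}^n$.

\section{Problem Formulation}\label{sec:problem}

Let $\mathbb{G}=\{\mathcal V,\mathcal E\}$ be an undirected graph on the agents $\mathcal V=\{1,\dots,m\}$, and let $\mathcal N_i$ be the set of neighbors of agent $i$. This agent has a state $x_i\in\mathbb{R}^n$ and a convex, continuously differentiable objective $f_i:\mathbb{R}^n\to\mathbb{R}$. The \textbf{problem} posed in \cite{lu2023} is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x\in\mathbb{R}^{mn}}\quad & f(x)\triangleq\textstyle\sum_{i=1}^m f_i(x_i)\\
\textrm{s.t.}\quad & A_{ij}(x_i-x_j)=b_{ij},\quad\forall (i,j)\in\mathcal E,
\end{aligned}
\end{equation}
where $A_{ij}\in\mathbb{R}^{d_{ij}\times n}$ and $b_{ij}\in\mathbb{R}^{d_{ij}}$. The algorithm uses the constraints through
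\begin{equation}\label{eq:P}
P_{ij}=A_{ij}'(A_{ij}A_{ij}')^{-1}A_{ij},\qquad
\bar b_{ij}=A_{ij}'(A_{ij}A_{ij}')^{-1}b_{ij}.
\end{equation}
As in \cite{lu2023}, these formulas presuppose that $A_{ij}$ has full row rank. They give $P_{ij}'=P_{ij}=P_{ij}^2$ and $A_{ij}P_{ij}=A_{ij}$.

\section{Preliminary Results}\label{sec:prelim}

We keep the first two assumptions of \cite{lu2023}.

\begin{assumption}[\textbf{Existence}]\label{as:existence}
Problem \eqref{eq:problem} has a solution.
\end{assumption}

\begin{assumption}[\textbf{Consistency}]\label{as:consistency}
$A_{ij}=A_{ji}$ and $b_{ij}=-b_{ji}$ for every $(i,j)\in\mathcal E$.
\end{assumption}

Define the matrix $Q\in\mathbb{R}^{mn\times mn}$ by $(Qy)_i=\sum_{j\in\mathcal N_i}P_{ij}(y_i-y_j)$. Since $P_{ij}=P_{ji}$, pairing the two terms that belong to each edge gives
\begin{equation}\label{eq:form}
w'Qy=\sum_{(i,j)\in\mathcal E}(w_i-w_j)'P_{ij}(y_i-y_j),
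\end{equation}
with each edge counted once. Hence $Q$ is symmetric and positive semi-definite.

\begin{lemma}\label{lem:Q}
Let $x^*$ be any solution of \eqref{eq:problem}. Then
\begin{enumerate}
\item[(i)] $\sum_{j\in\mathcal N_i}P_{ij}(x_i-x_j-\bar b_{ij})=\big(Q(x-x^*)\big)_i$ for all $x$ and $i$;
\item[(ii)] every point of $x^*+\ker Q$ satisfies the edge agreements;
\item[(iii)] there is $\lambda^*\in\mathbb{R}^{mn}$ with $\nabla f(x^*)+Q\lambda^*=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substituting $b_{ij}=A_{ij}(x_i^*-x_j^*)$ into \eqref{eq:P} gives $\bar b_{ij}=P_{ij}(x_i^*-x_j^*)$, and (i) follows. If $Qy=0$, then \eqref{eq:form} with $w=y$ gives $P_{ij}(y_i-y_j)=0$, hence $A_{ij}(y_i-y_j)=0$, on every edge. This proves (ii). By (ii), $x^*$ minimizes $f$ on $x^*+\ker Q$. Thus $\nabla f(x^*)\in(\ker Q)^\perp=\operatorname{image}Q$, which is (iii).
\end{proof}

The only result on differential equations that we use is the basic existence theorem \cite[Chapter II, Theorems 2.1 and 3.1]{hartman}: for a continuous vector field on $\mathbb{R}^N$, a solution starts from every point, every solution extends to a maximal interval $[0,T)$, and $T=\infty$ if the solution is bounded on $[0,T)$. Solutions below are understood to be maximal.

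\section{Algorithm and Main Results}\label{sec:main}

\subsection{Convergence of the Distributed Algorithm}

In the algorithm of \cite{lu2023}, agent $i$ holds a multiplier $\lambda_i\in\mathbb{R}^n$ and runs
\begin{equation}\label{eq:algorithm}
\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-\sum_{j\in\mathcal N_i}P_{ij}(\lambda_i-\lambda_j)-\sum_{j\in\mathcal N_i}P_{ij}(x_i-x_j-\bar b_{ij}),\\
\dot\lambda_i&=\sum_{j\in\mathcal N_i}P_{ij}(x_i-x_j-\bar b_{ij}).
\end{aligned}
\end{equation}
The following is \cite[Theorem 1]{lu2023}, without its hypothesis that $\mathbb{G}$ is connected and well-configured.

\begin{theorem}[\textbf{Convergence under Edge Agreements}]\label{thm:main}
Let Assumptions \ref{as:existence} and \ref{as:consistency} hold, and let $f$ be strictly convex. For any $x(0)$ and $\lambda(0)$, every solution of \eqref{eq:algorithm} is defined for all $t\ge0$, and $x(t)$ converges to the solution $x^*$ of \eqref{eq:problem}.
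\end{theorem}

\begin{proof}
Take $\lambda^*$ from Lemma \ref{lem:Q}(iii), write $u=x-x^*$ and $v=\lambda-\lambda^*$, and define the gap
\begin{equation}\label{eq:gap}
g(x)=\big[f(x)-f(x^*)-u'\nabla f(x^*)\big]+\tfrac12u'Qu .
\end{equation}
Both summands are nonnegative. Since $g$ is convex and $g(x^*)=0$, we also have $g(x)\le u'\nabla g(x)$. By Lemma \ref{lem:Q}, $\nabla g(x)=\nabla f(x)+Q\lambda^*+Qu$, and \eqref{eq:algorithm} reads
\begin{equation}\label{eq:compact}
\dot u=-\nabla g(x)-Qv,\qquad \dot v=Qu .
\end{equation}

Let $V=\frac12\|u\|^2+\frac12\|v\|^2$. Along a solution the terms $\pm u'Qv$ cancel, so
\begin{equation}\label{eq:V}
\dot V=-u'\nabla g\le-g\le0 .
\end{equation}
The solution is therefore bounded, and so it is defined for all $t\ge0$. With $c=\sup_{t\ge0}\frac14\|Qv(t)\|^2<\infty$,
\begin{equation}\label{eq:g}
\dot g=-(\nabla g)'(\nabla g+Qv)=\tfrac14\|Qv\|^2-\|\nabla g+\tfrac12Qv\|^2\le c .
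\end{equation}
Since $g\ge0$, inequalities \eqref{eq:V} and \eqref{eq:g} give
\begin{equation}\label{eq:key}
\frac{d}{dt}\big(g^2+2cV\big)\le2cg-2cg=0 .
\end{equation}

Thus $V$ and $g^2+2cV$ are nonnegative and nonincreasing. Both have limits, hence so does $g$. A positive limit of $g$ would force $V\to-\infty$ by \eqref{eq:V}, so
\begin{equation}\label{eq:limit}
g(x(t))\to0 .
\end{equation}
By strict convexity, the bracket in \eqref{eq:gap} is positive for $x\ne x^*$. So $x^*$ is the only cluster point of the bounded curve $x(t)$, and $x(t)\to x^*$.
\end{proof}

\begin{remark}
The proofs in \cite{cherukuri,you} share step \eqref{eq:V} and then invoke the invariance principle. That principle rests on the invariance of limit sets, and its textbook form \cite[Theorem 4.4]{khalil} assumes a locally Lipschitz vector field. Since $\nabla f$ is only continuous, a complete proof along that route needs a more general version. One could instead bound $\dot x$, deduce that $g(x(t))$ is uniformly continuous, and apply Barb\u{a}lat's lemma \cite[Lemma 8.2]{khalil}. Lines \eqref{eq:g}--\eqref{eq:limit} replace either route, including the proof of the result it quotes. There is also no need to describe the equilibria or to prove that they are optimal, because the trajectory is compared with $x^*$ directly.
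\end{remark}

\subsection{Case without Strict Convexity}

Theorem \ref{thm:main} is now proved. For completeness, we show that a few more lines give convergence of the multipliers and remove strict convexity. Conclusions of this kind are known through the invariance principle \cite{cherukuri,ozaslan}. The cross term used below is customary in exponential stability proofs such as \cite{qu}, and the final change of reference point is also standard \cite{you}.

\begin{corollary}[\textbf{Convex Objectives}]\label{cor:convex}
Let Assumptions \ref{as:existence} and \ref{as:consistency} hold, with $f$ only convex. Then every solution of \eqref{eq:algorithm} converges to a pair $(\bar x,\bar\lambda)$ in which $\bar x$ solves \eqref{eq:problem}.
\end{corollary}

\begin{proof}
Fix any solution $x^*$ of \eqref{eq:problem}. The preceding proof used only convexity up to and including \eqref{eq:limit}. Every cluster point $\bar x$ of $x(t)$ therefore has $g(\bar x)=0$. It minimizes $g$, so $\nabla g(\bar x)=0$. Both summands of \eqref{eq:gap} vanish at $\bar x$, so $Q(\bar x-x^*)=0$ and $f(\bar x)-f(x^*)=-(\bar x-x^*)'Q\lambda^*=0$. By Lemma \ref{lem:Q}(ii), $\bar x$ solves \eqref{eq:problem}.

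As the trajectory is bounded, it follows that $\nabla g(x(t))\to0$ and $Qu(t)\to0$. Hence
\[
\frac{d}{dt}(u'Qv)=-\|Qv\|^2-(\nabla g)'Qv+\|Qu\|^2=-\|Qv\|^2+o(1).
\]
Since $u'Qv$ is bounded, there are times $t_k\to\infty$ with $Qv(t_k)\to0$. Pass to a subsequence along which $(x(t_k),\lambda(t_k))\to(\bar x,\bar\lambda)$. Then $\bar x$ solves \eqref{eq:problem}, $Q\bar\lambda=Q\lambda^*$, and $\nabla f(\bar x)+Q\bar\lambda=\nabla g(\bar x)=0$. So \eqref{eq:V} also holds with $(\bar x,\bar\lambda)$ in place of $(x^*,\lambda^*)$. The distance to $(\bar x,\bar\lambda)$ is thus nonincreasing, and it tends to zero because it does so along $t_k$.
\end{proof}

\section{Example}\label{sec:example}

Let $H$ be the edge-by-node oriented incidence matrix of $\mathbb{G}$, and let $\bar P$ be block diagonal with one block $P_{ij}$ per edge. In \cite{lu2023}, the graph is called well-configured if $\ker(H'\otimes I_n)\cap\operatorname{image}\bar P=\{0\}$. For formations specified by relative positions, all $A_{ij}=I_n$. The condition then says that the rows of $H$ are independent, that is, that $\mathbb{G}$ has no cycle.

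The four-agent formation simulated in \cite{lu2023} has $A_{ij}=I_2$ and $\mathcal E=\{(1,2),(2,3),(3,1),(3,4)\}$. It contains a triangle, so it is not well-configured. Its edge agreements can nevertheless be met, because $b_{12}+b_{23}+b_{31}=0$. Theorem \ref{thm:main} applies to this formation with any strictly convex, continuously differentiable objectives for which the minimum is attained. One such choice is $f_i(x_i)=\|x_i-p_i\|^{3/2}$ with target points $p_i\in\mathbb{R}^2$, for which the gradients are not locally Lipschitz.

\section{Conclusion \& Discussion}

The convergence theorem of Lu and Mou follows from the two scalar inequalities $\dot V\le-g$ and $\dot g\le c$. The network enters only through one symmetric positive semi-definite matrix, which is why no condition on its topology is needed. The proof gives no rate of convergence, and the original theorem gives none either. It relies on the symmetry of $Q$ and on a fixed multiplier $\lambda^*$, so directed and time-varying networks would need further ideas.

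\end{document}
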